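# Marginal Regression Without Faithfulness: Learning the Scoring Function from Many Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal regression is known to select the right variables under a faithfulness condition, which asks that relevant variables have the larger marginal effects. The usual remedies for unfaithfulness need the design matrix or an estimate of its correlations. We show that many tasks with a shared design and uncorrelated effects remove both requirements. A convex program, whose only input is the table of marginal coefficients, learns a scoring function that separates the $s$ relevant variables from the rest of the $p$ candidates. The design only has to be well conditioned on the support together with any one other variable. When the signal strength is bounded below, $O(s\log p)$ tasks give exact selection, and $O(s+\log p)$ tasks give any prescribed fraction of Hamming errors. We also prove that the dependence on $s$ cannot be improved to $s^{1-\eta}$ for any $\eta>0$, and that for sufficiently weak signals the number of tasks needed for small Hamming error is of the same order as when the design is known.

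## 1 Introduction

Large association studies measure thousands of outputs on the same subjects. What is computed and released is often just one simple regression coefficient for each pair of variable and output. Correlation spreads the effect of a relevant variable over its neighbours, so the largest coefficients need not belong to the relevant variables. This paper asks whether the table of marginal coefficients still determines those variables, and how many outputs it takes to find them.

Consider the multitask model

$$
y_t=X\beta_t+\epsilon_t,\qquad t=1,\dots,T, \tag{1}
$$

where $X\in\mathbb R^{n\times p}$ has columns $X_j$ of unit length and the $\epsilon_t\sim N(0,\sigma^2I_n)$ are independent. We take $\sigma$ to be known and scale it to one. Let $\Sigma=X'X$, let $S$ be the union of the supports of the $\beta_t$, and let $s=|S|$. The marginal coefficients are $\hat\mu_{tj}=X_j'y_t$. We collect those of variable $j$ in

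$$
w_j=T^{-1/2}(\hat\mu_{1j},\dots,\hat\mu_{Tj})'\in\mathbb R^T .
$$

A selection procedure is called *marginal* if it uses the data only through $w_1,\dots,w_p$. In particular, it does not see $X$ or $\Sigma$.

For a single task, ranking the marginal coefficients was studied by Fan and Lv (2008), Wasserman and Roeder (2009), Genovese et al. (2012) and Kazemitabar et al. (2019). Kolar and Liu (2012) extended it to (1). They rank the values $\Phi(w_j)$ for a scoring function $\Phi$, such as the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. Their exact selection theorem assumes faithfulness: the noiseless scores must already put $S$ first.

No fixed scoring function escapes this assumption. Suppose that

$$
\beta_{tj}\sim N(0,d_j)\quad\text{independently, with } d_j>0 \text{ if and only if } j\in S. \tag{R}
$$

With $D=\operatorname{diag}(d)$, the vectors $X'y_t$ are independent $N(0,V)$, where

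$$
V=\Sigma+\Sigma D\Sigma. \tag{2}
$$

Take $p=3$, $\Sigma_{12}=0$, $\Sigma_{13}=\Sigma_{23}=1/2$ and $d=(\tau,3\tau,0)$. Then $V_{11}=V_{33}$, so $w_1$ and $w_3$ are exchangeable. Hence $\mathbb P[\Phi(w_1)>\Phi(w_3)]\le1/2$ for every $\Phi$, every $T$ and every $\tau$.

The joint law of the marginal coefficients contains more information. Both factors in (2) are unknown, but the unit diagonal of $\Sigma$ separates them.

**Theorem 1.** *Assume (R), with arbitrary $n$, $p$, $X$ and $d$. Then $V$ determines $\Sigma$ and the set $\{\gamma\ge0: X\operatorname{diag}(\gamma)X'=XDX'\}$. Thus $d$ is identifiable from the marginal coefficients exactly when it is identifiable from the responses with $X$ known. This holds, in particular, if the columns indexed by $S\cup\{j\}$ are linearly independent for each $j$.*

Theorem 1 concerns a $p\times p$ population matrix and says nothing about the practical case $T\ll p$. Our main results address that case. Section 2 constructs a scoring function from the data and shows that it selects $S$ with a number of tasks that is linear in $s$ and logarithmic in $p$. Section 3 proves a nearly linear lower bound in $s$ for all marginal procedures.

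Earlier methods that avoid faithfulness use the design. These include the group Lasso (Obozinski et al., 2011), subspace methods (Schmidt, 1986; Lee et al., 2012) and covariance matching (Pal and Vaidyanathan, 2015; Fengler et al., 2021). In genetics, the covariance structure (2) underlies LD score regression (Bulik-Sullivan et al., 2015) and regression with summary statistics (Zhu and Stephens, 2017), where $\Sigma$ is supplied by a reference sample. We know of no earlier finite sample guarantee of exact selection that dispenses with both faithfulness and outside information on $\Sigma$. All proofs are in the Appendix.

## 2 Multitask Selection with a Learned Scoring Function

Besides (R), we treat fixed coefficients:

$$
\beta_t \text{ deterministic},\qquad d_j=\frac1T\sum_t\beta_{tj}^2,\qquad 
\kappa=\Big\|D_S^{-1/2}\Big(\frac1T\sum_t\beta_{tS}\beta_{tS}'\Big)D_S^{-1/2}-I\Big\|. \tag{F}
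$$

Here $\|\cdot\|$ is the operator norm, and $\kappa$ measures the correlation between the effects of different variables. Under (R) we set $\kappa=0$.

Let $q_j=\Sigma_{jS}\Sigma_{SS}^{-1}\Sigma_{Sj}$ be the squared multiple correlation of variable $j$ with the relevant variables, so that $q_j=1$ on $S$. For some $K\ge1$ and $\tau>0$, we assume

$$
K^{-1}I\preceq\Sigma_{SS}\preceq KI,\qquad \max_{j\notin S}q_j\le1-K^{-1},\qquad \tau\le d_j\le K\tau\ \ (j\in S). \tag{3}
$$

The correlations among irrelevant variables are unrestricted. Write $\theta=\tau/(1+\tau)$ and $\alpha=\tau(1+\tau)$.

Let $\nu(dx)=(2\pi)^{-1}\sqrt{(4-x)/x}\,dx$ be the Marchenko–Pastur law on $(0,4)$. The positive root $f$ of $f+af^2=1$ has the classical representation

$$
f(a)=\frac{2}{1+\sqrt{1+4a}}=\int\frac{\nu(dx)}{1+xa},\qquad a\ge0. \tag{4}
$$

For $\gamma\in\mathbb R^p$ and a positive semidefinite $T\times T$ matrix $A$, define

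$$
A(\gamma)=\sum_{j=1}^p\gamma_jw_jw_j',\qquad 
\ell_x(A)=\max_{1/2\le u\le1}\big\{\log\det(uI+xA)+T(1-u)\big\}.
$$

The procedure first computes

$$
\hat\gamma\in\operatorname*{argmax}_{\gamma\ge0}\ \int\ell_x(A(\gamma))\,\frac{\nu(dx)}{x}-(1+\lambda)\sum_{j=1}^p\gamma_j . \tag{5}
$$

The objective is concave, since $\ell_x$ is a partial maximum of a jointly concave function. Also $0\le\ell_x(A)\le x\operatorname{tr}A$, and $\ell_x$ grows logarithmically. The integral is therefore $o(\|\gamma\|_1)$ at infinity, and a maximizer exists. A gradient costs $O(pT^2+T^3)$ operations and one-dimensional quadratures.

The learned scoring function is the quadratic form

$$
\hat\Phi(w)=w'\,h\big(A(\hat\gamma)\big)\,w,\qquad h(a)=f(\max\{a,a_0\})\min\{1,a/a_0\},\qquad a_0=\frac{\alpha}{2K^2},
$$

where $h$ acts on eigenvalues.

**Theorem 2.** *For every $K$ there are $c_1,C_1,C_2>0$, depending only on $K$, with the following property. Assume (3), let $s\ge1$ and $0<\delta\le1/2$, and put $\zeta_0=\sqrt{\log(p/\delta)/T}$. Set*

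$$
\zeta=\zeta_0\ \text{ under (R)},\qquad \zeta=\zeta_0+\theta\big(\kappa+\sqrt{s/T}\big)\ \text{ under (F)}.
$$

*If $T\ge C_1s$ and $C_1\zeta\le\lambda\le c_1$, then both claims below hold with probability at least $1-\delta$.*

*i) $\|\hat\gamma-d\|_1\le C_2(1+\tau)s\lambda$. Consequently $\hat S=\{j:\hat\gamma_j\ge\tau/2\}$ satisfies*

$$
|\hat S\,\triangle\,S|\le 2C_2\,s\lambda/\theta .
$$

*ii) If also $\sqrt s\,\lambda\le c_1\theta$, then*

$$
\max_{1\le j\le p}|\hat\Phi(w_j)-q_j|\le C_2\sqrt s\,\lambda/\theta\le\frac1{4K}.
$$

*In particular, the $s$ highest scores are those of $S$, and $S=\{j:\hat\Phi(w_j)\ge1-1/(2K)\}$.*

Under (R), take $\lambda=C_1\zeta$ and $\delta=p^{-2}$. Then, for a constant $C$ depending on $K$ and any $0<\varepsilon<1$,

$$
\begin{aligned}
T&\ge C\big(s+\varepsilon^{-2}(1+1/\tau)^2\log p\big)&&\text{gives at most }\varepsilon s\text{ errors},\\
T&\ge C(1+1/\tau)^2\,s\log p&&\text{gives exact selection.}
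\end{aligned} \tag{6}
$$

If $u$ is frozen at one and $\lambda=0$, then (5) is the sample version of the criterion used to prove Theorem 1. Up to sign and a constant, that criterion is the Gaussian entropic transport cost of Janati et al. (2020). Rigollet and Weed (2018) connected entropic transport with deconvolution. What matters here is that the criterion can be evaluated without $X$.

Maximizing over $u$ removes a bias of order $s/T$ from the gradient, in the spirit of G-estimation (Mestre, 2008), and it preserves concavity. This correction is what keeps the second line of (6) linear in $s$. Our use of nonnegativity is related to Slawski and Hein (2013). Archakov and Hansen (2021) use a unit diagonal to determine $p$ free parameters in a different matrix equation.

### 2.1 Comparing with Other Selection Conditions

Condition (3) involves only submatrices of $\Sigma$ of order $s+1$ that contain $S$. For a Gaussian design whose population correlation matrix satisfies it, standard concentration shows that the normalized sample design does too, with a larger $K$, once $n\ge C(s+\log p)$.

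The condition allows designs that violate both faithfulness and the irrepresentable condition. The example of Section 1 satisfies (3) with $K=3$. The hardest design in the simulations of Kolar and Liu (2012) has population correlations $\Sigma_{SS}=I$ and $\Sigma_{jk}=(2s+2)^{-1/2}$ for $j\notin S$, $k\in S$. Its irrepresentability constant grows like $\sqrt{s/2}$, while $q_j<1/2$ for every $s$.

The quantity $q_j$ is the statistic that subspace methods estimate by projecting $X_j$ onto the leading singular subspace of the responses. Theorem 2 estimates it uniformly in $j$ without observing either $X_j$ or the responses.

## 3 Lower Bounds on the Number of Tasks

Let $\mathcal M(s,K,\tau)$ be the set of models $(X,d)$ satisfying (R) and (3) with $|S|\le s$.

**Theorem 3.** *Let $k\ge2$ be an integer, $k+1\le s\le p$, $n>s$ and $K\ge8k^4/\theta$. Put $m=\lfloor s/(k+1)\rfloor$ and*

$$
\pi_k=2k\sqrt{(1+\tau)mT}\,\Big(\frac{3T}{m}\Big)^{(k-1)/2}.
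$$

*Every marginal procedure $\hat S$ satisfies*

$$
\sup_{\mathcal M(s,K,\tau)}\mathbb E|\hat S\triangle S|\ge\frac m2(1-\pi_k),\qquad 
\sup_{\mathcal M(s,K,\tau)}\mathbb P[\hat S\ne S]\ge\frac12(1-\pi_k).
$$

The proof arranges randomly rotated blocks of variables on a cycle, so that the support depends on a sign that can be seen only by going around the whole cycle. Cycles also govern the estimation of spectral moments (Kong and Valiant, 2017). Products of random projections give lower bounds for quantum spectrum estimation (Fanizza et al., 2026). Our argument is a direct coupling.

The second bound is a standard application of Fano's inequality. It holds even when the design is known.

**Proposition 4.** *Fix any $X$ with unit columns, and $s$ disjoint groups of $\lfloor p/s\rfloor\ge2$ variables. Form $S$ by drawing one variable uniformly from each group, and assume (R) with $d_j=\tau$ on $S$. Every procedure based on $(X,y_1,\dots,y_T)$ satisfies*

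$$
\mathbb E|\hat S\triangle S|\ge s\Big(1-\frac{T\tau^2/4+\log2}{\log\lfloor p/s\rfloor}\Big).
$$

For an orthonormal design, all these models satisfy (3).

### 3.1 Comparing with the Upper Bound

Fix $\eta\in(0,1)$ and let $\eta\le\tau\le s^{1/\eta}$. There is a $k$, depending only on $\eta$, such that $\pi_k\to0$ as $s\to\infty$ whenever $T\le s^{1-\eta}$. So for a constant $K=K(\eta)$, every marginal procedure makes of order $s$ errors on some model. The exponent of $s$ in both lines of (6) is therefore optimal, even for polynomially strong signals. Taking $k\asymp\log s$ shows that exact selection needs $T\ge cs/\log s$ when $K$ is of order $\log^4s$.

This cost comes from not seeing the design. When $n\ge p$, the hard designs can be taken to be invertible, with condition number bounded in terms of $K$. For $\tau\ge\eta$, thresholding the least squares coefficients across tasks then selects $S$ with $O(\log p)$ tasks.

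Now let $s=p^{1-v}$ for a fixed $v\in(0,1)$, and let the signals be weak, with $\tau^2\le(\log p)/s$. By (6) and Proposition 4, a small fixed fraction of errors takes $T\asymp\tau^{-2}\log p$ tasks, whether or not the design is known.

## 4 Discussion

With many tasks, faithfulness is needed only if the scoring function is fixed in advance. Once the score is learned, the marginal coefficients select the support under the local condition (3). The price is about $s$ tasks, and this price is unavoidable up to a factor $s^{\eta}$.

The results rely on a known noise level, noise that is independent across tasks, and effects that are nearly uncorrelated across variables. The tuning uses $K$ and $\tau$. We have not optimized the constants or studied the procedure numerically.

Two gaps remain when $\tau\to0$. We do not know whether the product $\tau^{-2}s\log p$ is needed for exact selection. We also do not know whether the term $s$ is needed for small Hamming error when $(\log p)/s\ll\tau^2\ll1$.

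## References

I. Archakov and P. R. Hansen. A new parametrization of correlation matrices. *Econometrica*, 2021.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

B. Bulik-Sullivan et al. LD Score regression distinguishes confounding from polygenicity in genome-wide association studies. *Nature Genetics*, 2015.

J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *JRSS B*, 2008.

M. Fanizza, R. O'Donnell and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680, 2026.

A. Fengler, S. Haghighatshoar, P. Jung and G. Caire. Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. *IEEE Trans. Inf. Theory*, 2021.

C. Genovese, J. Jin, L. Wasserman and Z. Yao. A comparison of the lasso and marginal regression. *JMLR*, 2012.

R. Horn and C. Johnson. *Matrix Analysis*, second edition. Cambridge, 2013.

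H. Janati, B. Muzellec, G. Peyré and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*, 2020.

S. J. Kazemitabar, A. Amini and A. Talwalkar. On the support recovery of marginal regression. arXiv:1903.09488, 2019.

M. Kolar and H. Liu. Marginal regression for multitask learning. *AISTATS*, 2012.

W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

K. Lee, Y. Bresler and M. Junge. Subspace methods for joint sparse recovery. *IEEE Trans. Inf. Theory*, 2012.

X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inf. Theory*, 2008.

G. Obozinski, M. Wainwright and M. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 2011.

P. Pal and P. P. Vaidyanathan. Pushing the limits of sparse support recovery using correlation information. *IEEE Trans. Signal Process.*, 2015.

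P. Rigollet and J. Weed. Entropic optimal transport is maximum-likelihood deconvolution. arXiv:1809.05572, 2018.

R. Schmidt. Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.*, 1986.

M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electron. J. Stat.*, 2013.

R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

L. Wasserman and K. Roeder. High-dimensional variable selection. *Ann. Statist.*, 2009.

X. Zhu and M. Stephens. Bayesian large-scale multiple regression with summary statistics from genome-wide association studies. *Ann. Appl. Stat.*, 2017.

## Appendix

We use Gaussian concentration for Lipschitz functions and quadratic forms (Vershynin, 2018), and three facts about symmetric matrices (Bhatia, 1997; Horn and Johnson, 2013).

- If $F$ is strictly concave, so is $A\mapsto\operatorname{tr}F(A)$.
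- For Lipschitz $h$, $\|h(A)-h(\tilde A)\|_F\le\operatorname{Lip}(h)\|A-\tilde A\|_F$.
- For $R\succ0$, the ordered eigenvalues of $R^{1/2}ER^{1/2}$ are those of $E$ multiplied by factors in $[\lambda_{\min}(R),\lambda_{\max}(R)]$ (Ostrowski's theorem).

Euclidean length is written $|\cdot|$.

### A Proof of Theorem 1

Let $F(a)=\int_0^af$. For $V\succeq0$, write $V=Z'Z$ with $Z$ of full row rank. For $\gamma\ge0$ and $\Gamma=\operatorname{diag}(\gamma)$, set

$$
L_V(\gamma)=\operatorname{tr}F(Z\Gamma Z')-\sum_j\gamma_j,\qquad \Sigma_\gamma=Z'f(Z\Gamma Z')Z .
$$

**Lemma 5.** *The matrix $\Sigma_\gamma$ is the unique positive semidefinite solution $M$ of $M+M\Gamma M=V$. The function $L_V$ is concave, attains its maximum over $\gamma\ge0$, and has $\partial_jL_V(\gamma)=(\Sigma_\gamma)_{jj}-1$.*

*Proof.* A solution satisfies $0\preceq M\preceq V$, so $M=Z'HZ$ with $H\succeq0$. The equation becomes $H+HAH=I$, where $A=Z\Gamma Z'$. This forces $H$ to be invertible and $A=H^{-2}-H^{-1}$. Thus $H$ commutes with $A$, and $H=f(A)$. Conversely, $f(A)$ solves the equation. The other claims follow because $F'=f$ is decreasing and $F(a)\le2\sqrt a$. ∎

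By (2) and Lemma 5, $\Sigma=\Sigma_d$. Its diagonal is one, so $\nabla L_V(d)=0$ and $d$ maximizes $L_V$.

Strict concavity of $\operatorname{tr}F$ shows that every maximizer has $Z\Gamma Z'=ZDZ'$. Conversely, every $\gamma\ge0$ with this property has zero gradient and is a maximizer. Hence $\Sigma=\Sigma_\gamma$ for any maximizer $\gamma$, so $V$ determines $\Sigma$.

Since $\ker Z=\ker V=\ker X$, the set of maximizers equals $\{\gamma\ge0:X\Gamma X'=XDX'\}$. With $X$ known, this is also the set of parameters giving the same law $N(0,I+XDX')$ to the responses.

Finally, suppose that the independence condition holds. Projecting $X\Gamma X'=XDX'$ onto the orthogonal complement of the span of $X_S$ and taking traces gives $\gamma_j=0$ for $j\notin S$. Since $X_S$ has full column rank, $\gamma_S=d_S$. ∎

### B Proof of Theorem 2

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$. The constants $c_1$ and $C_1$ are chosen last. This allows us to assume that $T\ge2s$ and that $\lambda$ and $\iota:=\zeta+\sqrt{s/T}$ are as small as needed.

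#### B.1 Decomposition

Define $V$ by (2) under both coefficient models. Let $W_S$ have columns $w_j$, $j\in S$, and put

$$
U=W_SV_{SS}^{-1/2},\qquad N=U'U,\qquad B=V_{SS}^{1/2}D_SV_{SS}^{1/2},\qquad A=A(d)=UBU'.
$$

The eigenvalues of $V_{SS}=\Sigma_{SS}+\Sigma_{SS}D_S\Sigma_{SS}$ are of order $1+\tau$. Those of $B$ are of order $\alpha$ and at least $\alpha/K^2$. Let $P$ be the projection onto the column space of $U$.

Write $X_j=X_Sa_j+X_j^\perp$ with $a_j=\Sigma_{SS}^{-1}\Sigma_{Sj}$, so that $|a_j|^2\le K$. Then

$$
w_j=W_Sa_j+r_j=Uv_j+r_j,\qquad v_j=V_{SS}^{1/2}a_j,\qquad r_j\sim N\Big(0,\frac{1-q_j}{T}I\Big).
$$

The vector $r_j$ depends only on the noise orthogonal to $X_S$, so it is independent of $U$. Lemma 5 with $Z=V_{SS}^{1/2}$ gives $V_{SS}^{1/2}f(B)V_{SS}^{1/2}=\Sigma_{SS}$. Therefore

$$
v_j'f(B)v_j=q_j,\qquad |v_j|^2\lesssim1+\tau. \tag{7}
$$

Since $\operatorname{rank}A\le s<T$, there is a unique $u_x\in(0,1]$ for which $R_x=(u_xI+xA)^{-1}$ has trace $T$. It satisfies

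$$
1-u_x=T^{-1}\operatorname{tr}(xAR_x)\le s/T\le 1/2, \tag{8}
$$

and it attains the maximum defining $\ell_x(A)$. Put $\bar R=\int R_x\,\nu(dx)$. Then $\operatorname{tr}\bar R=T$ and $0\preceq\bar R\preceq2I$.

For $1/2\le u\le1$, let

$$
J(u,x)=U'(uI+xA)^{-1}U=(uN^{-1}+xB)^{-1},
$$

and write $J_x=J(u_x,x)$. The resolvent identity gives

$$
J(u,x)-(I+xB)^{-1}=J(u,x)N^{-1}\,(N-uI)\,(I+xB)^{-1}. \tag{9}
$$

Let $m_x=(1+x\alpha)^{-1}$ and $\mathcal G=\{U:I/2\preceq N\preceq2I\}$. On $\mathcal G$,

$$
\|J(u,x)\|+\|(I+xB)^{-1}\|\lesssim m_x,\qquad\text{and}\qquad \int m_x\,\nu(dx)=f(\alpha)=\frac1{1+\tau}. \tag{10}
$$

Combining (4), (7), (9) and (10), for either $u=u_x$ or $u=1$ we have on $\mathcal G$

$$
\Big|\int v_j'J(u,x)v_j\,\nu(dx)-q_j\Big|\lesssim\|N-I\|+s/T. \tag{11}
$$

#### B.2 The gradient at the truth

**Lemma 6.** *With probability at least $1-\delta$, the following hold for all $j$:*

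*(a) $\|N-I\|\lesssim\iota$, and hence $U\in\mathcal G$;*

*(b) $|Pr_j|\lesssim\iota$ and $|w_j|^2\lesssim1+\tau$;*

*(c) $|w_j'\bar Rw_j-1|\lesssim\zeta$.*

*Proof.* Fix a unit vector $v$. The vector $Uv$ is Gaussian with covariance $\varphi I/T$. Under (R), $\varphi=1$ and the mean is zero. Under (F), $\varphi=v'V_{SS}^{-1/2}\Sigma_{SS}V_{SS}^{-1/2}v$ satisfies $0\le1-\varphi\lesssim\theta$, and the squared length of the mean is within $\kappa(1-\varphi)$ of $1-\varphi$. In both cases, with probability at least $1-4e^{-y}$,

$$
|v'(N-I)v|\lesssim\theta\kappa+\sqrt{y/T}+y/T. \tag{12}
$$

A union bound over a $1/4$-net of size $9^s$ proves (a). Conditionally on $U$, chi-square bounds give $|Pr_j|\lesssim\iota$ and $|r_j|\le2$ for all $j$. With (7), this proves (b).

For (c), let $\psi_j=v_j'U'\bar RUv_j=\int v_j'J_xv_j\,\nu(dx)$, so that

$$
w_j'\bar Rw_j=\psi_j+2v_j'U'\bar Rr_j+r_j'\bar Rr_j .
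$$

Condition on $U$. The last term has mean $1-q_j$, and all $p$ such terms are within $O(\zeta_0)$ of their means with the required probability. The middle term is centered Gaussian with variance at most $8\psi_j/T$. It therefore suffices to prove $\max_j|\psi_j-q_j|\lesssim\zeta$.

*Fixed coefficients.* If $\tau\ge1$, then $\iota\lesssim\zeta$ and (11) is enough. If $\tau<1$, then $\|B\|\lesssim\tau$, and the identity in (8) gives $1-u_x\lesssim\tau s/T$. The outer factors in (9), namely $J_xN^{-1}=(u_xI+xNB)^{-1}$ and $(I+xB)^{-1}$, are both $I+O(\tau)$. Hence

$$
J_x-(I+xB)^{-1}=N-I+O(\tau\iota).
$$

Now apply (12) to the $p$ directions $v_j$ and use $\tau\iota\lesssim\zeta$.

*Random coefficients: the mean.* Here $U$ has independent $N(0,1/T)$ entries. Drop the subscript $x$. The root $u$ is a smooth function of $U$, and differentiating $\operatorname{tr}R=T$ gives

$$
\frac{\partial u}{\partial U_{ik}}=-\frac{2x(R^2UB)_{ik}}{\operatorname{tr}R^2}.
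$$

Also,

$$
\frac{\partial(RU)_{il}}{\partial U_{ik}}=R_{ii}(I-xBJ)_{kl}-x(RUB)_{ik}(RU)_{il}-\frac{\partial u}{\partial U_{ik}}(R^2U)_{il}.
$$

These derivatives grow at most polynomially, because $\|R\|\le2$ and $\operatorname{tr}R^2\ge T$. Apply Gaussian integration by parts to $J_{kl}=\sum_iU_{ik}(RU)_{il}$ and use $\operatorname{tr}R=T$. This yields the exact identity

$$
(I+xB)\,\mathbb EJ=I-\frac{xB}{T}\,\mathbb E\Big[U'R^2U-\frac{2\,U'R^4U}{\operatorname{tr}R^2}\Big].
$$

We have $U'R^2U\preceq2J$, $U'R^4U\preceq8J$ and $\|(I+xB)^{-1}xB\|\le1$. Moreover, $J\preceq2N$ and $J\preceq(xB)^{-1}$, so $\|\mathbb EJ\|\lesssim m_x$. Thus

$$
\|\mathbb EJ_x-(I+xB)^{-1}\|\lesssim m_x/T .
$$

Integrating and using (7) and (10) gives $|\mathbb E\psi_j-q_j|\lesssim1/T$.

*Random coefficients: the fluctuation.* Take $U,\tilde U\in\mathcal G$ and let $e=2\|N-\tilde N\|$, so that $\tilde N\preceq(1+e)N$. The nonzero eigenvalues of $A$ are those of $B^{1/2}NB^{1/2}$. Hence

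$$
\operatorname{tr}(u_xI+x\tilde A)^{-1}\ge T/(1+e)\ge T-Te .
$$

The function $u\mapsto\operatorname{tr}(uI+x\tilde A)^{-1}$ has slope at most $-(T-s)\le-T/2$ on $(0,1]$. It follows that $u_x-\tilde u_x\le2e$, and by symmetry $|u_x-\tilde u_x|\le2e$. Therefore

$$
\|J_x-\tilde J_x\|=\|J_x(\tilde u_x\tilde N^{-1}-u_xN^{-1})\tilde J_x\|\lesssim m_x\|U-\tilde U\|_F .
$$

By (7) and (10), $\psi_j$ is bounded and Lipschitz on $\mathcal G$, with constants $O(1)$. Extend it to a function $\psi_j^*$ on all matrices with the same bound and Lipschitz constant.

The inequalities $J\preceq2N$ and $J\preceq(xB)^{-1}$ give $0\le\psi_j\lesssim1+\|N\|$ everywhere. The probability of $\mathcal G^c$ is exponentially small in $T$. By Cauchy–Schwarz, $|\mathbb E\psi_j^*-\mathbb E\psi_j|\lesssim1/T$. Gaussian concentration for $\psi_j^*$ and a union bound now give $\max_j|\psi_j-q_j|\lesssim\zeta_0$ on $\mathcal G$.

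Only a fixed number of union bounds were used, so the constants can be chosen to make the total failure probability at most $\delta$. ∎

The rest of the argument is deterministic and takes place on the event of Lemma 6.

#### B.3 A separating quadratic form

**Lemma 7.** *Let $b=1/(8K^2)$. For every $\Delta\in\mathbb R^p$ with $\Delta_j\ge0$ off $S$, there is a symmetric $Q$ with $\operatorname{tr}Q=0$, $\|Q\|\lesssim(1+\tau)^{-1}$ and $\|Q\|_F\lesssim\sqrt s\,(1+\tau)^{-1}$ such that*

$$
\sum_j\Delta_j\ge b\|\Delta\|_1+\operatorname{tr}\big(QA(\Delta)\big).
$$

*Proof.* Let $W_S^+=(W_S'W_S)^{-1}W_S'$, which has $\|W_S^+\|^2\lesssim(1+\tau)^{-1}$. Define

$$
Q_0=(W_S^+)'\big(\Sigma_{SS}-2b\operatorname{diag}(\operatorname{sign}\Delta_S)\big)W_S^+ .
$$

For $j\in S$, we have $w_j'Q_0w_j=1-2b\operatorname{sign}\Delta_j$. For $j\notin S$, the vector $W_S^+w_j=a_j+W_S^+Pr_j$ is within $O(\iota)$ of $a_j$. Hence

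$$
w_j'Q_0w_j\le q_j+2bK+O(\iota)\le1-2b .
$$

Set $Q=Q_0-T^{-1}(\operatorname{tr}Q_0)I$. Since $Q_0$ has rank at most $s$, the norm bounds hold. The subtraction changes each $w_j'Q_0w_j$ by $O(s/T)\le b$. So $\Delta_j(1-w_j'Qw_j)\ge b|\Delta_j|$ for every $j$, and we sum over $j$. ∎

#### B.4 Proof of claim i)

Let $\Delta=\hat\gamma-d$, which is nonnegative off $S$. Let $\hat u_x$ attain $\ell_x(A(\hat\gamma))$, and put

$$
E_x=(\hat u_x-u_x)I+xA(\Delta).
$$

Let $e_{x,i}>-1$ be the eigenvalues of $R_x^{1/2}E_xR_x^{1/2}$. Since $\operatorname{tr}R_x=T$, the terms linear in $\hat u_x-u_x$ cancel, and

$$
\ell_x(A(\hat\gamma))-\ell_x(A)=x\sum_j\Delta_jw_j'R_xw_j-\mathcal B_x,\qquad 
\mathcal B_x=\sum_i\big(e_{x,i}-\log(1+e_{x,i})\big)\ge0 .
$$

Compare the objective (5) at $\hat\gamma$ and at $d$. Using Lemma 6(c), Lemma 7 and $\lambda\ge C_1\zeta$, we obtain

$$
\int\mathcal B_x\frac{\nu(dx)}x\le\sum_j\Delta_j(w_j'\bar Rw_j-1-\lambda)\le-\frac{\lambda b}2\|\Delta\|_1-\lambda\operatorname{tr}\big(QA(\Delta)\big). \tag{13}
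$$

Let $\omega(e)=\min\{e^2,|e|\}$ and $\Omega(E)=\operatorname{tr}\omega(E)$. Note that $e-\log(1+e)\ge\omega(e)/4$ for $e>-1$.

Consider the interval $\mathcal I=[x_0/2,x_0]$ with $x_0=(1+\tau)^{-2}$. For $x\in\mathcal I$ we have $x\|A\|\lesssim1$, so all eigenvalues of $R_x$ are of order one. Ostrowski's theorem gives $\mathcal B_x\gtrsim\Omega(E_x)$. Also $\int_{\mathcal I}x^{-1}\nu(dx)\gtrsim1+\tau$. So there is an $x\in\mathcal I$ for which the left side of (13) is at least $c(1+\tau)\Omega(E_x)$, where $c>0$ depends only on $K$. Fix this $x$ and write $E=E_x$.

Because $Q$ has trace zero, $\operatorname{tr}(QA(\Delta))=\operatorname{tr}(QE)/x$. With $\tilde Q=-\lambda Q/(c(1+\tau)x)$, inequality (13) gives

$$
\Omega(E)+\frac{\lambda b\,\|\Delta\|_1}{2c(1+\tau)}\le\operatorname{tr}(\tilde QE).
$$

Here $\|\tilde Q\|_F^2\lesssim s\lambda^2$ and $\|\tilde Q\|\lesssim\lambda$, so we may assume $\|\tilde Q\|\le1/2$. For $|y|\le1/2$ and any real $e$, we have $ye\le\omega(e)/2+y^2/2$. Applying this in an eigenbasis of $E$ yields $\operatorname{tr}(\tilde QE)\le\Omega(E)/2+\|\tilde Q\|_F^2/2$. We conclude that

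$$
\Omega(E)\lesssim s\lambda^2,\qquad \|\Delta\|_1\lesssim(1+\tau)s\lambda. \tag{14}
$$

Every $j\in\hat S\triangle S$ has $|\Delta_j|\ge\tau/2$, which proves i).

#### B.5 Proof of claim ii)

Now $s\lambda^2$ is small, so (14) gives $\Omega(E)<1$. Hence $\|E\|_F^2=\Omega(E)\lesssim s\lambda^2$. The matrices $E$ and $xA(\Delta)$ have the same traceless part, and $|\operatorname{tr}A(\Delta)|\lesssim(1+\tau)\|\Delta\|_1$. Using $s\le T$,

$$
\|A(\Delta)\|_F\le\frac{\|E\|_F}x+\frac{|\operatorname{tr}A(\Delta)|}{\sqrt T}\lesssim(1+\tau)^2\sqrt s\,\lambda .
$$

By (4), $|f'(a)|\le f(a)/a$ and $f(a_0)\le2K^2f(\alpha)$. So $\operatorname{Lip}(h)\le f(a_0)/a_0\lesssim1/(\alpha(1+\tau))$. Together with $|w_j|^2\lesssim1+\tau$, this gives

$$
|\hat\Phi(w_j)-w_j'h(A)w_j|\lesssim\frac{(1+\tau)^2\sqrt s\,\lambda}{\alpha}=\frac{\sqrt s\,\lambda}\theta .
$$

The nonzero eigenvalues of $A$ are at least $\lambda_{\min}(B)/2\ge a_0$, so $h(A)=Pf(A)P$. By (11) with $u=1$,

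$$
|h(A)^{1/2}Uv_j|^2=q_j+O(\iota).
$$

Also $|h(A)^{1/2}r_j|\le|Pr_j|\lesssim\iota$. Therefore $w_j'h(A)w_j=q_j+O(\iota)$. Since $\iota\lesssim\sqrt s\,\lambda$, the uniform bound in ii) follows. The selection claims follow from (3) once $c_1$ is small enough. ∎

### C Proof of Theorem 3

We may assume $T\le m$, since otherwise $\pi_k>1$.

**Lemma 8.** *If $V\succeq(1+\tau)I$, then $V=\Sigma+\Sigma D\Sigma$ for a correlation matrix $\Sigma$ and a diagonal $D$ such that $\tau\le d_j\le V_{jj}-1$ and $\lambda_{\min}(\Sigma)\ge(1+\tau)/\max_jV_{jj}$.*

*Proof.* Let $d$ maximize $L_V$ and put $\Sigma=\Sigma_d\succ0$. By Lemma 5 the equation holds, and $\Sigma_{jj}\le1$ with equality whenever $d_j>0$. Moreover,

$$
\Sigma^{-1}+D=\Sigma^{-1}V\Sigma^{-1}\succeq(1+\tau)\Sigma^{-2}.
$$

Let $y=(\Sigma^{-1})_{jj}\ge1/\Sigma_{jj}\ge1$. Since $(\Sigma^{-2})_{jj}\ge y^2$, we get $d_j\ge(1+\tau)y^2-y\ge\tau$. So $\Sigma$ has unit diagonal, and $V_{jj}\ge1+d_j$. Finally, its smallest eigenvalue $e\le1$ satisfies $1+\tau\le e+e^2\max_jd_j\le e\max_jV_{jj}$. ∎

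**Lemma 9.** *For an orthogonal matrix $G$ and an orthogonal projection $\Pi$, there is an orthogonal $\tilde G$ with $\tilde G\Pi=G\Pi$ and $\|\tilde G-I\|_F^2\le3\|(G-I)\Pi\|_F^2$.*

*Proof.* Write $G$ in blocks relative to the range and kernel of $\Pi$. Choose an orthogonal $O$ with $G_{22}O\succeq0$, and set $\tilde G=G\operatorname{diag}(I,O)$. If $\sigma_i\le1$ are the singular values of $G_{22}$, then

$$
\|(\tilde G-I)(I-\Pi)\|_F^2=2\sum_i(1-\sigma_i)\le2\sum_i(1-\sigma_i^2)=2\|G_{21}\|_F^2\le2\|(G-I)\Pi\|_F^2 .
$$

Adding $\|(\tilde G-I)\Pi\|_F^2=\|(G-I)\Pi\|_F^2$ finishes the proof. ∎

**Two models on $k+1$ variables.** Let $\xi,\xi_0,\dots,\xi_k$ be independent standard normal variables and $g=2k^2\sqrt{1+\tau}$. For a $\rho\in[3/4,1]$ chosen below, define

$$
z_i=g(\xi_i-\xi_{i-1})\quad(1\le i\le k),\qquad z_0^{\pm}=\frac g{2k}(\xi_k\mp\xi_0)+\sqrt\rho\,\xi . \tag{15}
$$

Let $V^\pm$ be the covariance of $(z_0^\pm,z_1,\dots,z_k)$ and $V^\circ$ that of $(z_1,\dots,z_k)$.

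The linear map

$$
(\xi_0,\dots,\xi_k)\mapsto\Big(\frac{\xi_k+\xi_0}{2k},\ \xi_1-\xi_0,\ \dots,\ \xi_k-\xi_{k-1}\Big)
$$

has an inverse with entries $k$ or $\pm1/2$. The norm of the inverse is thus at most $k(k+1)\le2k^2$. Consequently $V^-\succeq(1+\tau)I$ and $V^\circ\succeq(1+\tau)I$. Their diagonal entries are at most $2g^2=8k^4(1+\tau)$.

Apply Lemma 8 to $V^\circ$. It gives a model on unit vectors $X_1,\dots,X_k$ in which all variables are relevant. Put

$$
\bar X=\frac1{2k}\sum_{i=1}^kX_i,\qquad\rho=1-|\bar X|^2\ge\frac34,\qquad X_0=\bar X+\sqrt\rho\,X^\perp,
$$

where $X^\perp$ is a unit vector orthogonal to $X_1,\dots,X_k$. Set $d_0=0$. The marginal coefficient of $X_0$ is $(2k)^{-1}\sum_iz_i$ plus independent $N(0,\rho)$ noise. The sum telescopes, so this model $(\Sigma^+,D^+)$ has covariance $V^+$. Variable $0$ is irrelevant in it, with $q_0\le1/4$.

With this $\rho$, apply Lemma 8 to $V^-$. It gives a model $(\Sigma^-,D^-)$ in which all $k+1$ variables are relevant.

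In both models the nonzero $d_j$ lie in $[\tau,8k^4(1+\tau)]$. The eigenvalues of $\Sigma_{SS}$ lie in $[1/(8k^4),k+1]$. So both satisfy (3).

**Random rotations.** Let $O_0,\dots,O_k$ be independent Haar orthogonal $m\times m$ matrices, and let $O$ be the block diagonal matrix they form. Use the Gram matrix $O(\Sigma^\pm\otimes I_m)O'$ and the variances $D^\pm\otimes I_m$. The Gram matrix has unit diagonal, $O$ commutes with the variance matrix, and (3) is preserved.

Fill the remaining columns with copies of one unit vector orthogonal to all these columns. When $n\ge p$, orthonormal vectors can be used instead. Their marginal coefficients are independent of the others and have the same law under both signs, so we ignore them.

This defines two priors on $\mathcal M(s,K,\tau)$. Under them, the data have the law $\mathbb P^\pm$ of

$$
(O_0Y_0^\pm,\ O_1Y_1,\ \dots,\ O_kY_k).
$$

Here the $Y$'s are given by (15), with the scalars replaced by independent standard Gaussian $m\times T$ matrices $\Xi,\Xi_0,\dots,\Xi_k$.

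**Coupling.** Set $G_1=-I$. Given $G_i$, apply Lemma 9 with the projection $\Pi_i$ onto the column space of $\Xi_i$, and call the result $G_{i+1}$. Then $G_{i+1}\Xi_i=G_i\Xi_i$, and $G_i$ depends only on $\Xi_1,\dots,\Xi_{i-1}$. Since $\mathbb E\Pi_i=(T/m)I$,

$$
\mathbb E\|G_{i+1}-I\|_F^2\le\frac{3T}m\,\mathbb E\|G_i-I\|_F^2 .
$$

Starting from $\|G_1-I\|_F^2=4m$, we get

$$
\mathbb E\|(G_k-I)\Xi_k\|_F^2\le4mT\,(3T/m)^{k-1}. \tag{16}
$$

Define $\tilde\Xi_0=-\Xi_0$ and $\tilde\Xi_i=G_i\Xi_i$ for $i\ge1$. By successive conditioning, these are again independent standard Gaussian matrices. Build the plus data from the $\Xi_i$ and the minus data from the $\tilde\Xi_i$. For $i\ge1$ we have $\tilde\Xi_{i-1}=G_i\Xi_{i-1}$, and so $\tilde Y_i=G_iY_i$. For block zero,

$$
Y_0^+=\frac g{2k}(\Xi_k-\Xi_0)+\sqrt\rho\,\Xi,\qquad 
\tilde Y_0^-=\frac g{2k}(G_k\Xi_k-\Xi_0)+\sqrt\rho\,\tilde\Xi .
$$

Given $\Xi_0,\dots,\Xi_k$, these are Gaussian with common covariance $\rho I$. Since $\rho\ge3/4$, their total variation distance is at most the Frobenius distance between their means. Couple them maximally. By (16), they differ with probability at most

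$$
\frac g{2k}\,\mathbb E\|(G_k-I)\Xi_k\|_F\le\pi_k .
$$

Finally, take $\tilde O_0=O_0$ and $\tilde O_i=O_iG_i'$ for $i\ge1$. Conditionally on all the Gaussian matrices, these are independent and Haar. The minus data therefore have law $\mathbb P^-$, and $\tilde O_i\tilde Y_i=O_iY_i$ for $i\ge1$. It follows that $\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le\pi_k$.

Each of the $m$ variables in block zero is irrelevant under the plus prior and relevant under the minus prior. For each of them, the two probabilities of misclassification sum to at least $1-\pi_k$. Summing over the block gives the Hamming bound, and using a single variable gives the bound for exact selection. ∎

### D Proof of Proposition 4

Fix a group and condition on the choices in the other groups. Let $M\succeq I$ be the covariance of $y_t$ when no variable of this group is relevant. Making variable $j$ relevant changes the covariance to $M+\tau X_jX_j'$.

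With $z=\tau X_j'M^{-1}X_j\le\tau$, the Kullback–Leibler divergence of the resulting law of the responses from the reference law is

$$
\frac T2\big(z-\log(1+z)\big)\le\frac{T\tau^2}4 .
$$

This bounds the mutual information between the chosen index and the responses. By Fano's inequality, $\hat S$ agrees with $S$ on the group with probability at most $(T\tau^2/4+\log2)/\log\lfloor p/s\rfloor$. Summing over the $s$ groups completes the proof. ∎
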